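# Estimation of the weights of totally positive criteria from coalitions of bounded size

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Kojadinovic's unsupervised identification method, the weight of a coalition of criteria is its share of the total entropy. In general, estimating it takes exponentially many profiles. We consider $q$ criteria with $m$ levels whose joint distribution is totally positive (MTP₂). We prove that the entropy of every coalition $S$ is given, up to $\varepsilon|S|$, by an explicit formula in the entropies of coalitions of at most $k+1$ criteria. The constant $k$ is very large but depends only on $m$ and $\varepsilon$. In particular, every such distribution is within Kullback–Leibler divergence $\varepsilon q$ of a Bayesian network of in-degree at most $k$. If moreover the total entropy is at least a fixed multiple of $q$, then $O(\ln q)$ profiles yield all weights, Choquet integrals and Shapley values to any fixed accuracy, each in polynomial time. Positive association alone does not suffice.

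*Key words:* Multiple criteria analysis; Choquet integral; entropy; total positivity; Bayesian network.

## 1 Introduction

Let alternatives be described by their profiles on a set $N=\{c_1,\dots,c_q\}$ of interacting criteria. To aggregate a profile by a Choquet integral, one needs a weight for every coalition $S\subseteq N$. Kojadinovic [14] proposed to treat the criteria as random variables and to use $\nu(S)=h(S)/h(N)$, where $h$ is the joint entropy. He closed by asking about the practical limits of this method, since the number of profiles it needs grows almost exponentially with $q$. Without assumptions on the distribution, no entropy estimator avoids this growth [22].

The usual remedy in multicriteria decision making is to look only at small coalitions. For entropy this can fail completely: the coordinates of a random codeword may be independent in all small groups and yet highly redundant. The redundancy that motivates [14] is of a different kind, since it comes from *positive* dependence.

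**Example** *Students take $q$ tests, each graded pass or fail. Given a student's ability, the results are independent, and each probability of passing is a nondecreasing function of the ability. The results then have a totally positive joint distribution [12].*

Two questions arise. Can positively dependent criteria hide a substantial amount of redundancy from all small coalitions? If not, can their weights be computed quickly from few profiles?

We answer both for totally positive criteria on a fixed finite scale, with an error of $\varepsilon$ per criterion. In a random order of the criteria, almost all the information that a typical criterion shares with its predecessors is carried by a bounded number of them (Theorem 3). No graphical model, latent structure or bound on the strength of the interactions is assumed. When $h(N)$ is of order $q$, this leads to a polynomial-time estimator of $\nu$ that needs $O(\ln q)$ profiles (Theorem 14).

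The closest earlier results concern parametric families. For totally positive Gaussian vectors with correlations bounded away from 1, Soloff, Guntuboyina and Jordan [21] proved consistency per variable once the sample size dominates $\ln q$. Sparse approximations of totally positive Gaussians are studied in [4]. Bresler, Koehler and Moitra [1] learn ferromagnetic restricted Boltzmann machines of bounded degree with fields of one sign. For general binary totally positive distributions, which have $2^q-1$ free parameters, Lauritzen, Uhler and Zwiernik [15] settle the existence of the maximum likelihood estimator, and Smirnov [20] bounds sums of conditional covariances. Approximating an entropy by low-order conditional entropies goes back to Chow and Liu [2]. To our knowledge, no dimension-free guarantee for such an approximation was known under total positivity alone.

Section 2 gives the definitions and states the main theorem. Section 3 proves it. Section 4 turns to estimation and to lower bounds.

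## 2 Aggregation of totally positive criteria

### 2.1 The entropic fuzzy measure

The criteria are random variables with values in $\{1,\dots,m\}$, $m\ge2$. Logarithms are natural, and $h(c\mid J):=h(J\cup\{c\})-h(J)$. The Choquet integral of a profile $x$ with respect to $\nu=h/h(N)$ can be written

$$C^\nu_x=1+\sum_{l=1}^{m-1}\nu(\{c_i: x_i>l\}).\tag{1}$$

For a total order $\prec$ on $N$, let $S_{\prec c}$ be the set of predecessors of $c$ in $S$. With $\prec$ uniformly random, the Shapley value of $c$ is $\phi_c=\mathbb E\,h(c\mid N_{\prec c})/h(N)$.

### 2.2 Total positivity

**Definition 1** *A distribution $P$ on $\{1,\dots,m\}^q$ is totally positive (MTP₂) if $P(x\vee y)P(x\wedge y)\ge P(x)P(y)$ for all $x,y$.*

We use the following classical facts [6,7,13].

- Products, marginals and conditionals of MTP₂ functions are MTP₂.
- Under an MTP₂ distribution, the conditional mean of a coordinate is nondecreasing in the conditioning values.
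- MTP₂ vectors are *associated*: any two nondecreasing functions of them have nonnegative covariance. Nondecreasing functions of independent variables are also associated (Harris' inequality).

### 2.3 The entropy of order $k$

**Definition 2** *With $\prec$ uniformly random, the entropy of order $k$ of $S\subseteq N$ is*

$$h_k(S):=\mathbb E\sum_{c\in S}\ \min_{J\subseteq S_{\prec c},\ |J|\le k}h(c\mid J).$$

Only coalitions of at most $k+1$ criteria enter this formula.

**Theorem 3** *For all $m\ge2$ and $\varepsilon>0$ there is $k=k(m,\varepsilon)$ such that, for every $q$ and every MTP₂ distribution on $\{1,\dots,m\}^q$,*

$$h(S)\le h_k(S)\le h(S)+\varepsilon|S|\qquad\text{for all }S\subseteq N.$$

Take $S=N$, an order that does at least as well as the average, and minimizing sets $J_c$. The divergence of $P$ from $\prod_cP(c\mid J_c)$ equals $\sum_ch(c\mid J_c)-h(N)\le\varepsilon q$. This is the Bayesian network announced in the abstract.

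## 3 Proof of the main theorem

### 3.1 Preliminaries

Fix $\beta\in(0,1/2)$ and put $\Lambda=\ln(1/\beta)$. For $X\sim P$ on $\{0,1\}^q$ and a configuration $y$ on a set $T$, let $g_i(y):=P(X_i=1\mid X_T=y)$. Call $P$ *smooth* if it is positive, MTP₂, and $\beta\le g_i(y)\le1-\beta$ whenever $i\notin T$.

We write $[s]=\{1,\dots,s\}$, $|y|$ for the number of ones in $y$, $\eta$ for the binary entropy and $D$ for the divergence. The letter $C$ denotes constants depending only on $\beta$. Theorem 3 will follow from the next statement.

**Proposition 4** *For every $\varepsilon>0$ there is $K=K(\beta,\varepsilon)$ such that, for $q$ large in terms of $\beta,\varepsilon$ and every smooth $P$, some $s\le\varepsilon q$ has the following property. Number the coordinates in any random order whose first $s$ elements form a uniformly distributed subset. Then*

$$\mathbb E\sum_{i>s}\ \min_{J\subseteq[i-1],\,|J|\le K}H(X_i\mid X_J)\le H(X)+\varepsilon q .$$

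The plan is as follows. As in [5,18], we condition on a short random *prefix* $x=X_{\le t}$. Given $x$, a typical $X_i$ is predicted almost optimally from boundedly many coordinates (Section 3.5). The difficulty is that the predictor depends on all of $x$. We show that it can be made to depend on $x$ only through $g_i(x)$ (Sections 3.4 and 3.6), and that $g_i(x)$ can itself be estimated from boundedly many coordinates (Sections 3.2 and 3.3).

Until Section 3.6, $P$ is smooth and the coordinates are numbered in a uniformly random order. Laws, entropies and covariances are computed given the order, and $\mathbb E$ also averages over the order. We write

$$\langle f_i\rangle:=\frac1q\sum_i\mathbb Ef_i .$$

**Lemma 5** *Let $1\le t\le s\le q$ and let $Y$ be random in $\{0,1\}^s$. Let $d$ be the expected divergence of its law from that of $X_{\le s}$. Then*

(a) $\big|\mathbb E|Y|/s-\mathbb E|Y_{\le t}|/t\big|\le\sqrt{(d+2)/t}$,

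(b) $\big|\langle g_i(Y)\rangle-\mathbb E|Y|/s\big|\le\sqrt{(d+2)/s}$,

(c) $\mathbb E\operatorname{Var}(|X|\mid X_{\le t})\le2q^2/t$.

**Proof.** Let $\Delta(y)=|y|/s-|y_{\le t}|/t$. Hoeffding's inequality for sampling without replacement [11] gives $\Pr(|\Delta(X_{\le s})|\ge a)\le2e^{-2ta^2}$. Hence $\mathbb Ee^{t\Delta(X_{\le s})^2}\le3$. The variational formula for the divergence yields $t\,\mathbb E\Delta(Y)^2\le d+\ln3$, which proves (a). For (b), extend $Y$ according to $P(\cdot\mid Y)$ and apply (a) to the pair $(s,q)$. For (c), take $s=q$ and $Y=X$ in the second moment bound. □

We use the sequential monotone coding, as in [3,10]. Let $\omega_1,\dots,\omega_q$ be independent and uniform on $[0,1]$. The *run* $X^x(\omega)$ from $x\in\{0,1\}^t$ starts with $x$ and continues by

$$X^x_u=\mathbf 1\{\omega_u\le g_u(X^x_{<u})\},\qquad u>t.$$

It has law $P(\cdot\mid x)$, is nondecreasing in $x$, and is nonincreasing in $\omega$. We realize $X$ as the run from the empty prefix and put $p_u=g_u(X_{<u})$.

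### 3.2 A submodular cost

Fix the order and $t$. Let $\mathcal L$ be the lattice generated under $\vee$ and $\wedge$ by the runs $X^x$, $x\in\{0,1\}^t$, all driven by the same $\omega$. Each $Y\in\mathcal L$ has a deterministic prefix and satisfies $Y_u=\mathbf 1\{\omega_u\le p^Y_u\}$ for $u>t$. Here $p_u^Y$ is a function of $\omega_{<u}$, and the map $Y\mapsto p^Y_u$ preserves $\vee$ and $\wedge$. Define

$$\mu(Y):=\mathbb E_\omega\Big[-\ln P(Y)-\sum_{u>t}\eta(p_u^Y)\Big].$$

The submodularity of such functionals underlies the transport proof of the four functions theorem [9].

**Lemma 6** *The function $\mu$ is submodular on $\mathcal L$, with $\mu(X^x)\le\Lambda t$ and $\mu(Y)\ge D(\operatorname{law}Y\,\|\,P)\geq 0$. If $Y\in\mathcal L$ is chosen at random, independently of $\omega$, then*

$$H(Y\mid\omega)\le t+2q^{3/4}\big(\mathbb E\mu(Y)\big)^{1/4}.$$

**Proof.** The first term of $\mu$ is submodular by total positivity, and the second is modular. The entropy of a fixed $Y\in\mathcal L$ is at least $\sum_uH(Y_u\mid\omega_{<u})$, which gives the bound by the divergence. The chain rule gives

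$$\mu(Y)=-\ln P(Y_{\le t})+\sum_{u>t}\mathbb E_\omega D\big(p_u^Y\,\|\,g_u(Y_{<u})\big),$$

where the divergences are between Bernoulli laws. In particular $\mu(X^x)=-\ln P(x)\le\Lambda t$.

Now guess $Y_u$ by $\mathbf 1\{\omega_u\le g_u(Y_{<u})\}$. The error probability is $e_u=\mathbb E|p^Y_u-g_u(Y_{<u})|$, and Pinsker's inequality gives $\sum e_u^2\le\mathbb E\mu(Y)$. By Fano's inequality, $H(Y\mid\omega)\le t+\sum\eta(e_u)\le t+2\sum\sqrt{e_u}$. Hölder's inequality concludes. □

Take $r\ge2$ runs $X^1,\dots,X^r$. The *column* of $i$ is $\xi_i=(X_i^1,\dots,X_i^r)$, and $B_\xi=\{i:\xi_i=\xi\}$. Let $H_\omega(B)$ be the entropy of $X_B^x(\omega)$ when $\omega$ is fixed and $x$ is a fresh prefix distributed as $X_{\le t}$. The induction in the next proof is borrowed from Razborov's bound on submodular complexity measures [19].

**Lemma 7** *Summing over nonconstant columns,*

$$\mathbb E_\omega\sum_\xi H_\omega(B_\xi)\le Cr^{3/2}q^{3/4}t^{1/4}.$$

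**Proof.** Put $b=\Lambda t$, and let $T_l\in\mathcal L$ be the indicator of $\{i:|\xi_i|\ge l\}$. The $T_l$ arise from the runs by repeatedly replacing two vectors by their join and meet. Hence $\sum_{l=1}^r\mu(T_l)\le rb$.

Fix $1\le l<r$ and put $Y^\circ=(Y\wedge T_l)\vee T_{l+1}$, so that $\mu(Y^\circ)\le\mu(Y)+rb$. Vectors between $T_{l+1}$ and $T_l$ are determined by their values on $E=\{i:|\xi_i|=l\}$. Let $U_a=(X^a)^\circ$ and $V_a=(T_l^{-a})^\circ$, where $T_l^{-a}$ is defined like $T_l$ with the run $X^a$ left out. Then $V_a=1-U_a$ on $E$, and $\mu(U_a)+\mu(V_a)\le3rb$.

Let $Y^{(0)}=(X^x)^\circ$ with $x$ a random prefix. Given independent copies $Y,Y'$ of $Y^{(a-1)}$, let

$$Y^{(a)}=(Y\wedge U_a)\vee(Y'\wedge V_a).$$

Exchanging $Y$ and $Y'$ turns this vector into $(Y\vee U_a)\wedge(Y'\vee V_a)$, as one checks on $E$. Since $\mu$ is nonnegative and submodular,

$$\begin{aligned}2\,\mathbb E\mu(Y^{(a)})&\le\mathbb E\big[\mu(Y\wedge U_a)+\mu(Y'\wedge V_a)+\mu(Y\vee U_a)+\mu(Y'\vee V_a)\big]\\&\le2\,\mathbb E\mu(Y^{(a-1)})+3rb.\end{aligned}$$

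Thus $\mathbb E\mu(Y^{(r)})\le3r^2b$. On each class $B_\xi\subseteq E$, the vector $Y^{(r)}$ copies a run with its own independent prefix. Therefore $H(Y^{(r)}\mid\omega)=\mathbb E_\omega\sum_{|\xi|=l}H_\omega(B_\xi)$. Apply Lemma 6 and sum over $l$. □

### 3.3 Local estimation of the conditional means

Let $t\le q$ be a power of 2 and $a_t=(t/q)^{1/24}$. Fix $\omega_{>t}$ and regard the $X_i$ as functions of $\omega_{\le t}$. Let $c_{ij}\ge0$ be the covariance of $X_i$ and $X_j$ over $\omega_{(t/2,t]}$, averaged over $\omega_{\le t/2}$. Call $i$ *active at $t$* if $c_{ii}\ge a_t$. Let $\mathcal N_t$ be a maximal set of active coordinates, any two of which differ with probability at least $a_t$. All these objects depend only on the order and on $\omega_{>t}$.

**Lemma 8** $\ \mathbb E|\mathcal N_t|\le Cq\,(t/q)^{1/12}$.

**Proof.** We first note that associated binary variables satisfy

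$$H(Z_B)\ge\sum_{i\in B}\operatorname{Var}Z_i-\sum_{i\ne j\in B}\operatorname{Cov}(Z_i,Z_j).\tag{2}$$

Indeed, let $f=\mathbb E[Z_i\mid Z_J]$. The function $|z_J|-f(z_J)$ is nondecreasing, so, as in [16], $\operatorname{Var}f=\operatorname{Cov}(Z_i,f)\le\sum_{j\in J}\operatorname{Cov}(Z_i,Z_j)$. Also $H(Z_i\mid Z_J)\ge\mathbb Ef(1-f)=\operatorname{Var}Z_i-\operatorname{Var}f$. The chain rule gives (2).

Put $\lambda=q/t$ and use Lemma 7 with $r=\lfloor\lambda^{1/12}\rfloor+1$ independent random prefixes. Let $\rho=(1-a_t)^r\le\exp(-\lambda^{1/24})$. An element of $\mathcal N_t$ has a constant column with probability at most $2\rho$. Two elements have the same column with probability at most $\rho$. Apply (2) to each $B_\xi\cap\mathcal N_t$, conditionally on $\omega_{\le t/2}$ and $\omega_{>t}$. This gives

$$a_t\,\mathbb E|\mathcal N_t|-2q\rho-\rho\,\mathbb E\sum_{i,j}c_{ij}\le Cq\lambda^{-1/8}.$$

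Finally, $\mathbb E\sum c_{ij}\le\mathbb E\operatorname{Var}(|X|\mid X_{\le t/2})\le4q\lambda$, by Lemma 5(c) if $t\ge 2$ and trivially if $t=1$. □

**Proposition 9** *Let $t_0=q/\lambda$ be a power of 2, with $\lambda\ge1$. To each order and each $\omega^*$ one can attach a family $\mathcal Z$ of Boolean functions on $\{0,1\}^{t_0}$, and elements $z_1,\dots,z_q\in\mathcal Z$, with the following property. For uniform $\omega^*$ and an independent prefix $x\sim X_{\le t_0}$,*

$$\mathbb E|\mathcal Z|\le Cq\lambda^{-1/12},\qquad\big\langle|z_i(x)-X_i^x(\omega^*)|\big\rangle\le C\lambda^{-1/24}.$$

**Proof.** Generate $x$ from $\omega$. For $t=t_0,t_0/2,\dots,1$, let $X^{(t)}$ be the run driven by $(\omega_{\le t},\omega^*_{>t})$, and let $X^{(1/2)}$ be driven by $\omega^*$. Given $\omega^*$, these are functions of $x$, and $X^{(t_0)}=X^x(\omega^*)$. Let $\mathcal Z$ consist of the two constants and of all $X_j^{(t)}$ with $j\in\mathcal N_t(\omega^*_{>t})$. Lemma 8 bounds its size.

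Let $\tau$ be the largest $t$ at which $i$ is active, or $1/2$ if there is none. The event $\{\tau<t\}$ depends only on $\omega^*_{>t}$. Given $\omega^*_{>t}$, the variables $X_i^{(t)}$ and $X_i^{(t/2)}$ differ with probability $2c_{ii}$, which is below $2a_t$ on that event. So $X_i^{(t_0)}\ne X_i^{(\tau)}$ with probability at most $2\sum_ta_t$.

By maximality of $\mathcal N_\tau$, the function $X_i^{(\tau)}$ is either constant or differs from some $z_i\in\mathcal Z$ with probability below $a_\tau$. Since $\sum_ta_t\le C\lambda^{-1/24}$, we are done. □

Call a window $(t,s]$ *$\zeta$-quiet* if $\mathbb E|p_u-g_u(X_{\le t})|\le\zeta$ for all $t<u\le s$.

**Proposition 10** *For all $\gamma,\zeta,\delta\in(0,1/2)$ and every integer $R\ge2$, there are $\delta'>0$ and $K$ such that the following holds for large $q$. There is a $\zeta$-quiet window with $t\ge\delta'q$ and $s=Rt\le\delta q$. There are also functions $\hat g_i$, each of at most $K$ of the variables $X_1,\dots,X_s$ and of randomness independent of $X$, with $\langle|\hat g_i-g_i(X_{\le t})|\rangle\le\gamma$.*

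**Proof.** We choose a large integer $B$, and then a small $\zeta'\le\zeta/2$. Consider intervals $(t_0,s]$ in which $t_0=q/\lambda$ is a power of 2, $t=\lfloor q\lambda^{-1/24}\rfloor$ and $s=Rt$. Take $\lceil\zeta'^{-2}\rceil$ disjoint ones, with all values of $\lambda$ large but bounded independently of $q$.

The quantity $\langle g_i(X_{\le u})^2\rangle$ lies in $[0,1]$ and is nondecreasing in $u$. So on one of these intervals it increases by at most $\zeta'^2$. By the martingale property, $\langle|g_i(X_{\le u})-g_i(X_{\le v})|\rangle\le\zeta'$ for $t_0\le v\le u\le s$. The unrevealed coordinates are exchangeable and number at least $q/2$. Hence $(t_0,s]$ and $(t,s]$ are both $2\zeta'$-quiet. It remains to estimate the vector $g=(g_i(x))_i$ for $x=X_{\le t_0}$.

*A matrix of low rank.* Apply Proposition 9 with $B$ independent values of $\omega^*$, using an independent copy of the order after position $t_0$, and average the resulting $z_i$. Since $g_i(x)=\mathbb E_{\omega^*}X^x_i(\omega^*)$, we get a nonnegative $q\times d$ matrix $G$ with row sums 1, and a vector $z(x)\in\{0,1\}^d$, such that

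$$\mathbb Ed\le CBq\lambda^{-1/12},\qquad\langle(g-Gz)_i^2\rangle\le1/B+C\lambda^{-1/24}.$$

Delete the zero columns of $G$ and let $\Omega$ be the diagonal matrix of its column sums. Then $M=G\Omega^{-1}G^{\top}$ is symmetric, positive semidefinite and stochastic. The matrix $\Pi=I-(I-M)^B$ has eigenvalues in $[0,1]$ and rank at most $d$, so $\sum\Pi_{ij}^2\le d$. Its absolute row and column sums are at most $2^B$. Moreover,

$$\|(I-\Pi)Gz\|^2\le\max_{0\le\sigma\le1}\sigma(1-\sigma)^{2B}\cdot z^{\top}\Omega z\le q/B.$$

Therefore $\langle|(\Pi g-g)_i|\rangle\le2B^{-1/2}+C\lambda^{-1/48}$.

*Sampling.* Put $L_i=\frac q{s-t_0}\sum_{t_0<u\le s}\Pi_{iu}X_u$. We pass from $L_i$ to $(\Pi g)_i$ in four steps, measuring errors by $\langle|\cdot|\rangle$.

1. Replacing $X_u$ by $p_u$ costs $C\sqrt{\mathbb Ed/s}$, because the $X_u-p_u$ are orthogonal.
2. Replacing $p_u$ by $g_u(x)$ costs $2^{B+1}\zeta'$.
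3. Given $\Pi$ and $x$, the window is a uniform sample of the coordinates outside the prefix. Replacing the sample mean by their mean costs $C\sqrt{\mathbb Ed/s}$.
4. Restoring the prefix coordinates costs $C2^B/\lambda$.

Here $\mathbb Ed/s\le CB\lambda^{-1/24}$. Finally, sample $K$ terms of $L_i$ with probabilities proportional to the absolute coefficients, and let $\hat g_i$ be the resulting unbiased estimate of $L_i$. This costs $C2^B/\sqrt K$. The total error is at most $\gamma$ for a suitable choice of $B$, followed by $\zeta'$, $\lambda$ and $K$. □

### 3.4 Envelopes

Fix a $\zeta$-quiet window $(t,s]$ with $s=Rt$. Let $x,x'$ be independent copies of $X_{\le t}$, and let $w,w'$ be independent and uniform on $[0,1]^{(t,s]}$.

Let $y(w)\in\{0,1\}^s$ be the run from $x$ stopped at $s$. Let $W(w)$ be its version without feedback: it starts with $x$, and $W_u=\mathbf 1\{w_u\le g_u(x)\}$ for $u>t$. Define $y'$ and $W'$ from $x'$ in the same way. Let $\overline Y(w)$ and $\underline Y(w)$ be the join and the meet of these four vectors.

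Call $u$ *exceptional* if $y_u(w)\ne W_u(w)$. This has probability at most $\zeta$. Let $w^+$ and $w^-$ be obtained from $w$ by replacing each exceptional $w_u$ by $\beta w_u$ and by $1-\beta(1-w_u)$, respectively.

For each $i$, let $A_i\subseteq(t,s]$ be any set. It may be random, but must be chosen independently of $w,w'$. For a vector $v$, write $v^i$ for the vector equal to $v$ on $A_i$ and to $w'$ elsewhere. The *envelope of $i$* is the interval of configurations

$$\big[\,\underline Y((w^-)^i),\ \overline Y((w^+)^i)\,\big].$$

It contains $y(w^i)$ and $y'(w^i)$, by monotonicity. It also contains the hybrid configuration

$$\hat y^i=\big(x'\text{ on }[t],\quad y(w)\text{ on }A_i,\quad W'(w')\text{ elsewhere}\big).\tag{3}$$

Indeed, at an exceptional $u\in A_i$ the envelope allows both values, and at any other $u\in A_i$ we have $y_u=W_u$.

Let $\Theta_i(x,x')$ be the expectation over $w,w'$ of the difference between the values of $g_i$ at the two ends of the envelope. Averaging $g_i(y(w^i))$ and $g_i(y'(w^i))$ shows that

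$$e_i(x,x'):=\Theta_i(x,x')-|g_i(x)-g_i(x')|\ge0 .$$

Monotonicity also gives the following sandwich property.

**(S)** Continue all configurations of the envelope with the same $\omega_{>s}$, along any order of the remaining coordinates, and let $J$ be an initial segment of that order. Then the values $g_i(y_1,X_J^{y_2})$, for $y_1,y_2$ in the envelope, all lie in one interval of expected length $\Theta_i$.

**Proposition 11** *For every $\gamma>0$ there are $R$ and $\zeta$ such that $\langle e_i\rangle\le\gamma$ for every $\zeta$-quiet window $(t,Rt]$ with $t\ge R$, whatever the sets $A_i$.*

It is essential below that the bound does not depend on the sizes of the $A_i$.

**Proof.** Write $o(1)$ for quantities that are uniformly small when $R$ is large and $\zeta$ is small in terms of $R$. We prove

$$\big\langle g_i\big(\overline Y((w^+)^i)\big)\big\rangle\le\langle g_i(x)\vee g_i(x')\rangle+o(1).\tag{4}$$

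The symmetric argument bounds the lower end from below, and subtracting gives the result.

*Removing the sets $A_i$.* Condition on the order, on $x,x'$ and on the sets. Let $\Gamma_i(w)=g_i(\overline Y(w))$ and

$$\psi(w)=\frac1q\sum_i\mathbb E_{w'}\Gamma_i(w^i).$$

These functions are nonincreasing with values in $[0,1]$, and the left side of (4) is $\mathbb E\psi(w^+)$. Put $\theta=t/R$, and let $\tilde w$ have density proportional to $e^{\theta\psi}$. Its divergence from the uniform law is at most $\theta$. The variational formula gives

$$\theta\,\mathbb E\psi(w^+)-D(\operatorname{law}w^+\|\operatorname{law}w)\le\ln\mathbb Ee^{\theta\psi(w)}\le\theta\,\mathbb E\psi(\tilde w).$$

If $F$ is the exceptional set, the pair $(w^+,F)$ has density $\beta^{-|F|}$ on its support. So the divergence on the left is at most $H(F)+\Lambda\mathbb E|F|$. After averaging, this is at most $s(\eta(\zeta)+\Lambda\zeta)=o(\theta)$.

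The density of $\tilde w$ is nonincreasing. Harris' inequality, applied conditionally on the coordinates in $A_i$, therefore gives $\mathbb E\Gamma_i(\tilde w^i)\le\mathbb E\Gamma_i(\tilde w)$. Hence the left side of (4) is at most $\langle g_i(\overline Y(\tilde w))\rangle+o(1)$.

*Removing the tilt.* By Harris' inequality, $\tilde w$ is stochastically smaller than $w$. We may thus couple them so that $\tilde w\le w$. Each of the four vectors is then at least as large at $\tilde w$ as at $w$. By Lemma 5(a),

$$\mathbb E|y(\tilde w)|-\mathbb E|y(w)|\le s\sqrt{(\theta+2)/t}=o(s).$$

By Pinsker's inequality and the superadditivity of divergence from a product law, $\mathbb E|W(\tilde w)|-\mathbb E|W(w)|\le\sqrt{s\theta}=o(s)$. The same bounds hold for $y'$ and $W'$. Together with quietness, they show that $\overline Y(\tilde w)$ is at expected Hamming distance $o(s)$ from both $(y\vee y')(w)$ and $(W\vee W')(w)$.

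By Lemma 6, the law of $(y\vee y')(w)$ has divergence at most $2\Lambda t=o(s)$ from that of $X_{\le s}$. Changing an expected number $o(s)$ of coordinates changes the entropy by $o(s)$, by Fano's inequality. It also changes $\mathbb E[-\ln P]$ by $o(s)$, by smoothness. So the law of $\overline Y(\tilde w)$ has expected divergence $o(s)$, and Lemma 5(b) gives

$$\langle g_i(\overline Y(\tilde w))\rangle=\mathbb E|W\vee W'|/s+o(1)=\langle g_i(x)\vee g_i(x')\rangle+o(1).$$

The last step uses the exchangeability of the coordinates after $t$, and $t/s=1/R$. □

### 3.5 Influences

We use Friedgut's theorem [8] in the following form [17, Section 9.6]. For all $I,\gamma>0$ there is $\tau>0$ such that every Boolean function of independent fair bits, with total influence at most $I$, agrees with probability at least $1-\gamma$ with a function of the bits of influence at least $\tau$. The proof is the same for countably many bits.

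**Lemma 12** *For all $\chi,\gamma>0$ there are $\tau>0$ and $K$ such that, for every smooth distribution with $\sum_j\operatorname{Cov}(X_i,X_j)\le\chi$:*

(a) *in the run along any order, $X_i$ agrees with probability at least $1-\gamma$ with a function of those $\omega_u$ for which $\operatorname{Cov}(X_i,X_u)\ge\tau$;*

(b) *every set $S\not\ni i$ has a subset $J$ with $|J|\le K$ and $\mathbb E(g_i(X_S)-g_i(X_J))^2\le\gamma$.*

**Proof.** By association and the law of total covariance, conditional covariances are nonnegative, and their expectations can only decrease when a further coordinate is revealed.

(a) Switching the value of $X_u$ in the run changes $X_i$ with probability

$$\mathbb E\frac{\operatorname{Cov}(X_i,X_u\mid X_{<u})}{p_u(1-p_u)}\le\frac2\beta\operatorname{Cov}(X_i,X_u),$$

and this event does not involve $\omega_u$. Flipping the $l$-th binary digit of $\omega_u$ switches $X_u$ with conditional probability at most $2^{1-l}$. As a function of the digits, $X_i$ thus has total influence at most $4\chi/\beta$. Friedgut's theorem gives (a).

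(b) Take $\tau$ from (a) with parameters $3\chi/\gamma$ and $\gamma/3$. Reveal coordinates of $S$ one at a time, each time choosing one whose conditional covariance with $X_i$ is at least $\tau$. Stop when there is none, or after $n_0=\lceil3/(\gamma\tau^2)\rceil$ steps.

Each step has conditional variance at least $\tau^2$ for the martingale $g_i\in[0,1]$. So the limit $n_0$ is reached with probability at most $\gamma/3$. The final sum of conditional covariances exceeds $3\chi/\gamma$ with probability at most $\gamma/3$.

Outside these two events, apply (a) to the conditional law of the unrevealed coordinates of $S\cup\{i\}$, with $i$ generated last. Then $X_i$ is within $\gamma/3$ of a function of $\omega_i$ alone, so $g_i(X_S)$ has conditional variance at most $\gamma/3$. Let $J$ be the set of the at most $2^{n_0}$ coordinates that can be revealed. □

We shall apply this lemma to the laws $P(\cdot\mid x)$. For a prefix of length $t$, put $\chi_i(x)=\sum_j\operatorname{Cov}(X_i,X_j\mid x)$. Lemma 5(c) gives

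$$\langle\chi_i(X_{\le t})\rangle\le2q/t.\tag{5}$$

**Lemma 13** *For all $\gamma,\delta\in(0,1/2)$ there is $K$ such that, for large $q$ and $\delta q\le t<s$, there are numbers $\epsilon_j\ge0$, depending on the order, with $\langle\epsilon_j\rangle\le\gamma$ and the following property. For each $j$ and each rearrangement of the coordinates after $s$, there is $A\subseteq(t,s]$ with $|A|\le K$ such that, in the rearranged run, resampling $\omega$ on any given subset of $(t,s]\setminus A$ changes $X_j$ with probability at most $\epsilon_j$.*

**Proof.** Let $M$ be a large integer. By Propositions 10 and 11 with empty sets $A_i$, there is a window $(t_1,s_1]$ with $s_1\le t$, with $q/t_1$ bounded, and with $\langle e_j\rangle\le M^{-2}$. Let $x=X_{\le t_1}$ and take independent copies $x^1,\dots,x^M$.

By (S), the runs from $x$ and from $x^a$ differ at $j$ with probability at most $|g_j(x)-g_j(x^a)|+e_j(x,x^a)$. Choose $a$ to minimize the first term. That minimum has expectation at most $2/(M+1)$, because the nearest-neighbour distances of $M+1$ points in $[0,1]$ sum to at most 2.

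Unless $\chi_j(x^a)>2M^2q/t_1$, Lemma 12(a) approximates $X_j^{x^a}$ within $M^{-2}$ by a function of boundedly many $\omega_u$. So $X_j$ agrees with a function of $x$ and of boundedly many $\omega_u$, except with probability at most

$$\frac{\epsilon_j}2:=\frac3M+M\,\mathbb E_{x,x^1}\Big[e_j(x,x^1)+\mathbf 1\{\chi_j(x^1)>2M^2q/t_1\}\Big].$$

For each $j$ and each rearrangement, fix $x^1,\dots,x^M$ achieving this bound, and let $A$ be the set of indices in $(t,s]$ that are used. Resampling elsewhere in $(t,s]$ leaves the approximating function unchanged. By (5), $\langle\epsilon_j\rangle\le10/M$. □

### 3.6 End of the proof

**Proof of Proposition 4.** Let $\alpha$ be small, with $1/\alpha$ an integer, and put $\gamma=\alpha^3$. Choose $R,\zeta$ by Proposition 11. Then choose $(t,s]$ with $s\le\varepsilon q$, and the functions $\hat g_i$, by Proposition 10.

Call the order in the statement the *target order*. Shuffling its first $s$ and its last $q-s$ elements separately gives a uniform order, to which the preceding sections apply.

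Let $K_1$ come from Lemma 12(b) with parameters $2/(\delta'\gamma)$ and $\gamma^2$. Apply Lemma 13 with accuracy $\gamma^2/(K_1+1)$, and discard the coordinates $j\notin[s]$ with $\epsilon_j>\gamma/(K_1+1)$. Their expected number is at most $\gamma q$.

For a retained $i\notin[s]$, let $S_i$ be the set of its retained predecessors outside $[s]$ in the target order. Put $\pi_i=g_i(X_{[s]\cup S_i})$. By the chain rule,

$$\sum_{i\text{ retained}}H(X_i\mid X_{[s]\cup S_i})\le H(X).\tag{6}$$

We approximate $\pi_i$ by a function of boundedly many coordinates of $[s]\cup S_i$. From now on, averages $\langle\cdot\rangle$ count only retained $i$.

*A predictor for each reference prefix.* Let $x=X_{\le t}$ and let $x'$ be an independent copy. If $\chi_i(x')\le2/(\delta'\gamma)$, apply Lemma 12(b) to $P(\cdot\mid x')$ and the set $(t,s]\cup S_i$, and let $J$ be the part of the resulting set that lies in $S_i$. Otherwise let $J=\emptyset$. By (5), the error

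$$b_i(x'):=\mathbb E\big[\,|\pi_i-g_i(X_{[s]\cup J})|\ \big|\ X_{\le t}=x'\big]$$

satisfies $\langle b_i\rangle\le2\gamma$.

Rearrange the coordinates after $s$ so that $J$ comes first and $i$ next. Let $A_i$ be the union of the sets given by Lemma 13 for $j\in J\cup\{i\}$. The sets $J$ and $A_i$ have bounded size and do not depend on $x$.

Realize $X_{\le s}$ as $y=y(w)$, and define, with $\hat y^i$ as in (3),

$$f_i^{x'}=g_i(\hat y^i,X_J).$$

This is a function of $X_{A_i\cup J}$ and of the independent randomness $x',w'$. Put $y^*=y(w^i)$. We compare $\pi_i$ with $f_i^{x'}$ in three steps.

1. Apply (S) to $y(w^i)$ and $y'(w^i)$, along an order that starts with $J$ and continues with $S_i\setminus J$. Use it once for $J$ and once for $S_i$. Since $y^*$ has the law of $y$, replacing $\pi_i$ by $g_i(y,X_J^y)$ costs at most $b_i(x')+2\Theta_i$.
2. By the choice of $A_i$, the runs from $y$ and $y^*$ agree on $J\cup\{i\}$, except with probability at most $\gamma$ on average over $x$. When they agree on $J$, they differ at $i$ with probability $|g_i(y,X_J^y)-g_i(y^*,X_J^{y^*})|$. So, at a total cost of $\gamma$, we may replace $g_i(y,X_J^y)$ by $g_i(y^*,X_J^{y^*})$ and assume $X_J^{y^*}=X_J$.
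3. By (S), replacing $g_i(y^*,X_J^{y^*})$ by $g_i(\hat y^i,X_J^{y^*})$ costs at most $\Theta_i$.

With Proposition 11, we obtain

$$\mathbb E\big[\,|\pi_i-f_i^{x'}|\ \big|\ x,x'\big]\le3|g_i(x)-g_i(x')|+e_i'(x,x'),\qquad e'_i\ge0,\quad\langle e_i'\rangle\le C\gamma.\tag{7}$$

*Selecting the reference.* Draw $M=\alpha^{-2}$ independent references $x^a$, and divide $[0,1]$ into intervals of length $\alpha$. For each $i$ and each interval, keep the first reference for which $g_i(x^a)$ falls in that interval. Let $f_i=f_i^{x^a}$ for a kept reference with $|g_i(x^a)-\hat g_i|\le2\alpha$, and $f_i=0$ if there is none.

The interval of $g_i(x)$ has no reference with probability at most $1/(\alpha M)=\alpha$. On average over $i$, the event $|\hat g_i-g_i(x)|>\alpha$ has probability at most $\gamma/\alpha$. Outside these events, the selected reference is one of at most seven kept references with $|g_i(x^a)-g_i(x)|\le3\alpha$. Summing (7) over these gives

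$$\langle|\pi_i-f_i|\rangle\le C\alpha+CM\gamma\le C\alpha.$$

Fix the auxiliary randomness in the best way for each $i$. Then $f_i$ is a function of $X_{J_i}$ for a set $J_i\subseteq[s]\cup S_i$ of bounded size. As $g_i(X_{J_i})=\mathbb E[\pi_i\mid X_{J_i}]$ and $\eta$ is $\Lambda$-Lipschitz on $[\beta,1-\beta]$,

$$H(X_i\mid X_{J_i})\le H(X_i\mid X_{[s]\cup S_i})+2\Lambda\,\mathbb E_X|\pi_i-f_i|.$$

Sum over $i$, use (6), and charge $\ln2$ to each discarded coordinate. The expected total is at most $H(X)+C\alpha q$. □

**Proof of Theorem 3.** The lower bound is the chain rule. Marginals are MTP₂, so it suffices to treat $S=N$. Bounded values of $q$ are covered by taking $k\ge q$.

Encode each criterion $c$ by the indicators $\mathbf 1\{c>l\}$, $1\le l<m$. This is a lattice embedding, so it preserves total positivity. Flip each of the $q'=(m-1)q$ indicators independently with probability $\beta$. The flip kernel is MTP₂, so the resulting vector $X$ is smooth. Moreover $H(X)\le h(N)+q'\eta(\beta)$.

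Apply Proposition 4 with accuracy $\varepsilon'$ to the following order. Start with a uniform set $T$ of $s$ indicators. Order the criteria by putting those that meet $T$ first, at random within each of the two groups, and list the remaining indicators accordingly. By symmetry, this order of the criteria is uniform.

For a criterion $c$ that does not meet $T$, collect the conditioning sets of its indicators, and let $J_c$ be the set of other criteria that appear in them. These criteria precede $c$, and $|J_c|\le(m-1)K$. Writing $X_c$ for the noisy indicators of $c$,

$$h(c\mid J_c)\le H(c\mid X_{J_c})\le H(X_c\mid X_{J_c})+(m-1)\eta(\beta).$$

By the chain rule, $H(X_c\mid X_{J_c})$ is at most the sum of the corresponding terms in Proposition 4. The criteria that meet $T$ contribute at most $s\ln m$. With $k\ge(m-1)K$, we get

$$h_k(N)\le h(N)+2q'\eta(\beta)+\varepsilon'q'(1+\ln m).$$

It remains to take $\beta$ and $\varepsilon'$ small. □

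## 4 Estimation of the Choquet integral from the set of profiles

### 4.1 The estimator

From $n$ independent profiles, compute the empirical conditional entropies $\hat h(c\mid J)$ for $|J|\le k$. These are the estimators of [14], used on small coalitions only. Draw $L$ independent uniform orders of $N$.

Define $\hat h_k(S)$ as in Definition 2, with $\hat h$ in place of $h$ and the average over these orders in place of $\mathbb E$. Put $\hat\nu=\hat h_k/\hat h_k(N)$. Let $\hat\phi_c$ be the term of $c$ in $\hat h_k(N)$, divided by $\hat h_k(N)$. The function $\hat\nu$ need not be exactly monotone, and we define $C^{\hat\nu}_x$ by (1).

**Theorem 14** *For all $m\ge2$ and $\varepsilon>0$ there are $k$ and $C_0$ with the following property. Let the criteria be MTP₂, let $0<\delta<1/2$, $n\ge C_0\ln(q/\delta)$ and $L=\lceil C_0(q+\ln(1/\delta))\rceil$. With probability at least $1-\delta$,*

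$$|\hat h_k(S)-h(S)|\le\varepsilon|S|\qquad\text{for all }S\subseteq N.$$

*If also $h(N)\ge\kappa q$ with $\kappa\ge2\varepsilon$, then on the same event*

$$\max_S|\hat\nu(S)-\nu(S)|\le\frac{4\varepsilon}\kappa,\qquad\max_x|C^{\hat\nu}_x-C_x^\nu|\le\frac{4(m-1)\varepsilon}\kappa,\qquad\sum_c|\hat\phi_c-\phi_c|\le\frac{4\varepsilon}\kappa .$$

*For fixed $m,\varepsilon$, each estimate takes $O((n+L)q^{k+1})$ arithmetic operations.*

**Proof.** Take $k=k(m,\varepsilon/3)$. The marginals of at most $k+1$ criteria have at most $(mq+1)^{k+1}$ cells in total. By Hoeffding's inequality and the uniform continuity of entropy, all the $\hat h(c\mid J)$ are within $\varepsilon/3$ of their true values, with probability at least $1-\delta/2$.

For each pair $(c,S)$, the minimum in Definition 2 lies in $[0,\ln m]$. By Hoeffding's inequality again, its average over the $L$ orders is within $\varepsilon/3$ of its expectation. This holds for all of the at most $q2^q$ pairs at once, with probability at least $1-\delta/2$.

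Each expected minimum is at least $\mathbb E\,h(c\mid S_{\prec c})$, and by Theorem 3 the excesses sum to at most $\varepsilon|S|/3$. So the terms of $\hat h_k(S)$ are within $\varepsilon|S|$, in $\ell_1$ distance, of the terms $\mathbb E\,h(c\mid S_{\prec c})$, whose sum is $h(S)$. The remaining bounds follow from $\hat h_k(N)\ge\kappa q/2$ and (1). □

Some lower bound on $h(N)$ is necessary for estimating $\nu$: if the criteria are nearly constant, all observed profiles may coincide.

### 4.2 Lower bounds

The logarithmic sample size cannot be improved, and total positivity cannot be weakened to association.

**Proposition 15** *Let $q$ be a large multiple of 4, and consider binary criteria with $h(N)\ge q/3$. Suppose an estimator using $n$ profiles is within $1/13$ of all the weights with probability at least $2/3$.*

(a) *If this holds for all MTP₂ distributions, then $n>\frac16\log_2q$.*

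(b) *If it holds for all associated distributions, then $n>2^{q/50}$.*

**Proof.** In each case we give two random distributions that $n$ profiles distinguish with advantage $o(1)$, and whose values of $\nu(S_0)$ differ by more than $2/13$. The set $S_0$ consists of $a$ independent fair bits, independent of the other criteria.

(a) Let $q=4a$ and $2^n\le a^{1/5}$. The other $3a$ criteria are randomly permuted. In the first model, $2a$ of them are independent fair bits. In the second, $a$ independent fair bits each appear twice. Both models have $\lfloor a^{1/4}\rfloor$ further fair bits, repeated independent numbers of times uniform on $\{1,\dots,\lfloor a^{3/4}\rfloor\}$. The remaining criteria are zero. All these laws are MTP₂, and $\nu(S_0)$ tends to $1/3$ and $1/2$ respectively.

The numbers of criteria showing each nonzero column in $\{0,1\}^n$ form a sufficient statistic. With probability $1-o(1)$, every column is shown by one of the further bits. Each count then contains its own independent uniform summand. The contributions of the first $2a$ criteria to a count have the same mean in both models, and variance $O(a2^{-n})$. So the total variation distance is $o(1)+O(\sqrt{a2^n}/a^{3/4})=o(1)$.

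(b) Let $q=2a$ and $M=2^{\lfloor a/10\rfloor}$. The other $a$ criteria form the vector $\bigvee_{j:Z_j=1}\ell_j$. Here $Z_1,\dots,Z_M$ are independent Bernoulli variables of mean $1/M$, and the labels $\ell_j$ are independent and uniform in $\{0,1\}^a$. In the first model the labels are drawn once. In the second they are redrawn for every profile. Both laws are associated, by Harris' inequality.

In bits, this vector has entropy at most $\log_2(eM)$ in the first model. It has entropy at least $a/e$ in the second, since exactly one $Z_j$ equals 1 with probability at least $1/e$. Hence $\nu(S_0)\ge10/11-o(1)$ and $\nu(S_0)\le e/(e+1)$ respectively. The two samples can be coupled to coincide unless some $Z_j$ equals 1 in two profiles. For $n\le2^{q/50}$, that event has probability at most $n^2/M=o(1)$. □

## 5 Conclusion

For totally positive criteria on a fixed scale, coalitions of bounded size reveal all the redundancy, up to an arbitrarily small amount per criterion. When the total entropy is proportional to the number of criteria, the unsupervised method of [14] can therefore be carried out in polynomial time from logarithmically many profiles.

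Two limitations remain. The value of $k$ given by the proof is far too large for practice, and its true dependence on $\varepsilon$ is open. The error is also additive, so the weights are not controlled when $h(N)$ is much smaller than $q$.
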